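# A Short Proof of the Independent Natural Extension Theorem for Sets of Desirable Gambles

Claude

*Autonomous unpublished manuscript*

## Abstract

De Cooman and Miranda proved that finitely many coherent sets of desirable gambles on finite spaces have a smallest epistemically independent product, and gave a formula for it. We give a short, self-contained proof of this theorem. Coherence, the correct marginals and independence all follow from one identity, obtained by summing out variables against suitable weights. The weights come from minimising a Euclidean norm over a polytope.

## 1. Introduction

A subject who cannot specify probabilities precisely may still be able to say which gambles she prefers to the status quo. Sets of desirable gambles (Walley, 2000) take such judgements as the uncertainty model. When there are several variables, a basic task is to build a joint model from marginal ones, given that observing some variables does not affect beliefs about the others.

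Following work by Moral (2005) on epistemic irrelevance, and by De Cooman, Miranda, and Zaffalon (2011) on lower previsions, De Cooman and Miranda (2012, Theorem 19) showed that there always is a smallest such joint model, the *independent natural extension*. It is easy to write down a cone that every solution must include. The difficulty is to show that this cone is not too large: it must exclude the zero gamble, and it must acquire no new gambles under marginalisation or conditioning.

The original proof treats these points in three arguments by contradiction (Propositions 15, 17 and 18 there). The first takes an expectation with respect to a product mass function. The other two adjoin the negative of a gamble to a joint model, apply a separation theorem on the joint space, and contradict the coherence of the product of the remaining marginals.

De Bock and De Cooman (2012, Propositions 3 and 4) found a quicker argument for the conditional marginals of a single variable, in the wider setting of credal networks. They first prove coherence, again with a product expectation. To exclude a gamble $f$, they then enlarge a local model to a maximal one containing $-f$, and apply coherence to the enlarged models. Later work treats sub-networks (De Bock & De Cooman, 2015), and two variables on arbitrary spaces (De Bock, 2017). The shortest route to the full theorem that we can assemble from these ideas has three stages: the coherence computation, the enlargement argument, and a regrouping of variables to pass from single variables to blocks.

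Our observation is that the first stage already suffices, if only *some* of the variables are summed out. The cone is generated by products of marginal gambles, and a suitably weighted partial sum turns each product in a given representation into a positive multiple of a shorter one. This produces directly the representation that marginalisation and conditioning call for. Coherence is the case where no variable is left. We therefore need no enlarged or maximal models, no regrouping, no separation on a joint space and no argument by contradiction.

The ingredients are known. Lemma 1 is a form of Gordan's (1873) theorem and of Lemma 2 of De Cooman and Miranda (2012). We prove it by the classical nearest-point argument (von Neumann & Morgenstern, 1944). Choosing product weights to suit a given finite representation is the idea of De Cooman and Miranda's Proposition 15. Restricting attention to the finitely many factors in a representation is also familiar from tensor products of cones (Wortel, 2018, Theorem 4.8; van Dobben de Bruyn, 2020, Theorem 3.10), where applying a functional to one factor is a standard device. We claim only the shorter proof, and none of the statements.¹

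Sections 2 and 3 contain the definitions and the one lemma we need. Section 4 proves the theorem. Section 5 deduces its counterpart for irrelevance. Appendix A, which the proofs do not use, explains the role of the lemma.

---

1. As we recall it, the factorisation result of De Bock and De Cooman (2015) includes the statement of Proposition 2. Our comparison of proofs refers to their 2012 preprint.

## 2. Coherent Sets of Desirable Gambles

Let $\mathcal X$ be a finite non-empty set. The real-valued maps on $\mathcal X$ are called *gambles*. They form a Euclidean space $\mathcal G(\mathcal X)$ with inner product $\langle p,f\rangle:=\sum_{x\in\mathcal X}p(x)f(x)$. A gamble is *positive* if it is non-zero and nowhere negative, and $\mathcal G(\mathcal X)_{>0}$ is the set of positive gambles. The indicator of a singleton $\{x\}$ is written $\mathbb I_{\{x\}}$. For a set of gambles $\mathcal A$, we let $\operatorname{posi}(\mathcal A)$ be the set of sums $\sum_{k=1}^m\lambda_kf_k$ with $m\ge1$, $\lambda_k>0$ and $f_k\in\mathcal A$.

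### 2.1 Coherence

**Definition 1 (Coherence).** *A set $\mathcal D\subseteq\mathcal G(\mathcal X)$ is* coherent *if*

D1. $0\notin\mathcal D$;

D2. $\mathcal G(\mathcal X)_{>0}\subseteq\mathcal D$;

D3. $\operatorname{posi}(\mathcal D)=\mathcal D$.

### 2.2 A Helpful Lemma

**Lemma 1.** *Let $\mathcal A$ be a finite subset of a coherent set $\mathcal D\subseteq\mathcal G(\mathcal X)$. Then there is a gamble $p$ such that $p(x)>0$ for all $x\in\mathcal X$ and $\langle p,g\rangle>0$ for all $g\in\mathcal A$.*

*Proof.* By D2, we may add all the $\mathbb I_{\{x\}}$ to $\mathcal A$. The convex hull of $\mathcal A$ is non-empty and compact, so it has an element $p$ of least norm. By D3 and D1, $p\ne0$. For $g\in\mathcal A$ and $0<t\le1$, minimality gives

$$0\le\|p+t(g-p)\|^2-\|p\|^2=2t\langle p,g-p\rangle+t^2\|g-p\|^2.$$

Dividing by $t$ and letting $t\to0$ yields $\langle p,g\rangle\ge\|p\|^2>0$. For $g=\mathbb I_{\{x\}}$, this says that $p(x)>0$. □

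## 3. Basic Notation, Marginalisation and Conditioning

Let $N$ be a finite non-empty index set, and for each $n\in N$ let $X_n$ be a variable with values in a finite non-empty set $\mathcal X_n$. For $R\subseteq N$, the tuple $X_R$ ranges over $\mathcal X_R:=\times_{r\in R}\mathcal X_r$. A gamble on $\mathcal X_R$ is also regarded as a gamble on any larger product, not depending on the additional coordinates. The set $\mathcal X_\emptyset$ has one element, so $\mathcal G(\mathcal X_\emptyset)=\mathbb R$ and $\mathbb I_{\{x_\emptyset\}}=1$. Empty products of numbers or gambles equal $1$.

Let $\mathcal D\subseteq\mathcal G(\mathcal X_N)$, let $I$ and $O$ be disjoint subsets of $N$, and let $x_I\in\mathcal X_I$. Marginalisation and conditioning are defined by

$$\operatorname{marg}_O(\mathcal D):=\mathcal D\cap\mathcal G(\mathcal X_O),\qquad \mathcal D\rfloor x_I:=\{f\in\mathcal G(\mathcal X_{N\setminus I}):\mathbb I_{\{x_I\}}f\in\mathcal D\}.$$

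Thus

$$\operatorname{marg}_O(\mathcal D\rfloor x_I)=\{f\in\mathcal G(\mathcal X_O):\mathbb I_{\{x_I\}}f\in\mathcal D\},\tag{1}$$

which for $I=\emptyset$ is just $\operatorname{marg}_O(\mathcal D)$.

## 4. Independent Natural Extension

Fix a coherent set $\mathcal D_n\subseteq\mathcal G(\mathcal X_n)$ for each $n\in N$.

**Definition 2.** *A coherent set $\mathcal D\subseteq\mathcal G(\mathcal X_N)$ satisfies* epistemic irrelevance *of $X_I$ to $X_O$ if*

$$\operatorname{marg}_O(\mathcal D\rfloor x_I)=\operatorname{marg}_O(\mathcal D)\quad\text{for all }x_I\in\mathcal X_I.$$

*It is* independent *if this holds for all disjoint $I,O\subseteq N$. If moreover $\operatorname{marg}_{\{n\}}(\mathcal D)=\mathcal D_n$ for all $n\in N$, it is an* independent product *of the $\mathcal D_n$.*

The candidate for the smallest independent product is

$$\otimes_{n\in N}\mathcal D_n:=\operatorname{posi}\big\{\mathbb I_{\{x_{N\setminus\{n\}}\}}\,g:\ n\in N,\ x_{N\setminus\{n\}}\in\mathcal X_{N\setminus\{n\}},\ g\in\mathcal D_n\big\}.\tag{2}$$

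This is Eq. (18) of De Cooman and Miranda (2012), with its nested positive hulls merged.

It helps to write the gambles in Eq. (2) in a way that treats all variables alike. For $R\subseteq N$, a *generator on $\mathcal X_R$* is a product $\prod_{r\in R}g_r$ with $g_r\in\mathcal D_r$, in which at most one factor is not the indicator of a singleton. Let

$$\mathcal E_R:=\operatorname{posi}\{\text{generators on }\mathcal X_R\}.$$

Indicators of singletons belong to the marginal models by D2, so $\mathcal E_N=\otimes_{n\in N}\mathcal D_n$. Also, $\mathcal E_{\{n\}}=\mathcal D_n$ and $\mathcal E_\emptyset=\operatorname{posi}\{1\}=\mathbb R_{>0}$. Observe that deleting factors from a generator leaves a generator.

**Proposition 2 (Factorisation).** *Let $O\subseteq N$ and $C:=N\setminus O$. For every positive gamble $u$ on $\mathcal X_C$ and every gamble $f$ on $\mathcal X_O$,*

$$uf\in\mathcal E_N\iff f\in\mathcal E_O.$$

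*Proof.* Suppose $f\in\mathcal E_O$. The gamble $u$ is a positive linear combination of indicators $\mathbb I_{\{x_C\}}$, and such an indicator times a generator on $\mathcal X_O$ is a generator on $\mathcal X_N$. Hence $uf\in\mathcal E_N$.

Conversely, suppose that

$$uf=\sum_{k=1}^m\lambda_k\prod_{n\in N}g_{k,n}$$

is a positive linear combination of generators. For each $c\in C$, apply Lemma 1 to $\{g_{1,c},\dots,g_{m,c}\}\subseteq\mathcal D_c$ to obtain a gamble $p_c$ on $\mathcal X_c$. Multiply both sides by $p:=\prod_{c\in C}p_c$ and sum over $\mathcal X_C$:

$$\langle p,u\rangle\,f=\sum_{k=1}^m\Big(\lambda_k\prod_{c\in C}\langle p_c,g_{k,c}\rangle\Big)\prod_{o\in O}g_{k,o}.\tag{3}$$

The numbers in parentheses are strictly positive, and each $\prod_{o\in O}g_{k,o}$ is a generator on $\mathcal X_O$. Moreover $\langle p,u\rangle>0$, because $p$ is strictly positive everywhere and $u$ is positive. Hence $f\in\mathcal E_O$. □

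**Theorem 3 (Independent natural extension; De Cooman & Miranda, 2012).** *The set $\otimes_{n\in N}\mathcal D_n$ is the smallest coherent set of desirable gambles on $\mathcal X_N$ that is an independent product of the $\mathcal D_n$, $n\in N$.*

*Proof.* *Coherence.* For $O=\emptyset$, Proposition 2 says that $uf\in\mathcal E_N\Leftrightarrow f>0$, for all positive gambles $u$ on $\mathcal X_N$ and all real numbers $f$. Taking $f=0$ gives D1, and taking $f=1$ gives D2. D3 holds by construction.

*Independence and marginals.* Let $I,O\subseteq N$ be disjoint and let $x_I\in\mathcal X_I$. Then $u:=\mathbb I_{\{x_I\}}$ is a positive gamble on $\mathcal X_{N\setminus O}$, so Eq. (1) and Proposition 2 give

$$\operatorname{marg}_O(\mathcal E_N\rfloor x_I)=\mathcal E_O.$$

The case $I=\emptyset$ shows that $\operatorname{marg}_O(\mathcal E_N)=\mathcal E_O$ as well. So $\mathcal E_N$ is independent, and its marginals are $\mathcal E_{\{n\}}=\mathcal D_n$.

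*Minimality.* Any independent product $\mathcal D$ satisfies $\operatorname{marg}_{\{n\}}(\mathcal D\rfloor x_{N\setminus\{n\}})=\mathcal D_n$ for all $n$ and $x_{N\setminus\{n\}}$. By Eq. (1), it contains $\mathbb I_{\{x_{N\setminus\{n\}}\}}g$ for all $g\in\mathcal D_n$. By D3, it then includes the set in Eq. (2). □

## 5. Irrelevant Natural Extension

The companion result for a single irrelevance assessment (Moral, 2005; De Cooman & Miranda, 2012, Theorem 13) now follows quickly.

**Corollary 4.** *Let $I,O\subseteq N$ be disjoint, and let $\mathcal D_O\subseteq\mathcal G(\mathcal X_O)$ be coherent. Among the coherent sets on $\mathcal X_N$ that have marginal $\mathcal D_O$ and satisfy epistemic irrelevance of $X_I$ to $X_O$, there is a smallest one, namely*

$$\mathcal F:=\operatorname{posi}\big(\mathcal G(\mathcal X_N)_{>0}\cup\{\mathbb I_{\{x_I\}}g:x_I\in\mathcal X_I,\ g\in\mathcal D_O\}\big).$$

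*Proof.* Every such set includes $\mathcal F$, by Eq. (1), D2 and D3. To see that $\mathcal F$ is such a set, regard $X_O$ and $X_{N\setminus O}$ as two single variables, with coherent models $\mathcal D_O$ and $\mathcal G(\mathcal X_{N\setminus O})_{>0}$. Their independent natural extension $\mathcal E$ is coherent and includes $\mathcal F$, by Theorem 3 and Proposition 2. So $0\notin\mathcal F$, and $\mathcal F$ is coherent.

Now let $f\in\mathcal G(\mathcal X_O)$, and let $u$ be either some $\mathbb I_{\{x_I\}}$ or $1=\sum_{x_I}\mathbb I_{\{x_I\}}$. Then

$$f\in\mathcal D_O\Rightarrow uf\in\mathcal F\Rightarrow uf\in\mathcal E\Rightarrow f\in\mathcal D_O,$$

where the last step is Proposition 2. Hence $\operatorname{marg}_O(\mathcal F\rfloor x_I)=\mathcal D_O=\operatorname{marg}_O(\mathcal F)$. □

## 6. Conclusions

The substance of the independent natural extension theorem lies in Eq. (3). With $O=\emptyset$ it gives coherence, with $u=1$ marginalisation, and with $u=\mathbb I_{\{x_I\}}$ independence. These are Propositions 15, 17 and 18 of De Cooman and Miranda (2012). As in their work, the marginals are arbitrary coherent sets: they need not be finitely generated, and the conditioning events may have probability zero.

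The proof is also explicit. From a representation of $uf$ by $m$ generators it computes a representation of $f$ by $m$ generators, using one least-norm problem in $\mathcal G(\mathcal X_c)$ for each variable $X_c$ that is summed out.

## Appendix A. Examples

### A.1 The Weights Cannot Be Chosen in Advance

Consider the coherent set on $\{0,1\}$ from Appendix A.1 of De Cooman and Miranda (2012):

$$\mathcal D:=\{g:g(0)+g(1)>0\text{ or }g(0)=-g(1)>0\}.$$

It contains $(1,-1)$, and $(-1,1+\epsilon)$ for every $\epsilon>0$. A gamble $p$ with $\langle p,g\rangle>0$ for all $g\in\mathcal D$ would therefore satisfy both $p(0)>p(1)$ and $p(1)\ge p(0)$. This is why the proof of Proposition 2 fixes a finite representation before it chooses the weights.

### A.2 The Theorem Contains the Minimax Theorem

Some convexity argument such as Lemma 1 is to be expected in any proof, because Theorem 3 implies the minimax theorem in a few lines.

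Let $h$ be a gamble on $\mathcal X_1\times\mathcal X_2$, viewed as the payoff to a player who chooses $x_1$. Suppose that the lower value of this game in mixed strategies is strictly below its upper value. After adding a constant to $h$, we may assume that $0$ lies strictly between them. Then no convex combination of the columns $h(\cdot,x_2)$ is everywhere non-positive, and no convex combination of the rows $h(x_1,\cdot)$ is everywhere non-negative. Therefore

$$\mathcal D_1:=\operatorname{posi}\big(\mathcal G(\mathcal X_1)_{>0}\cup\{h(\cdot,x_2):x_2\in\mathcal X_2\}\big),\qquad \mathcal D_2:=\operatorname{posi}\big(\mathcal G(\mathcal X_2)_{>0}\cup\{-h(x_1,\cdot):x_1\in\mathcal X_1\}\big)$$

are coherent. Both $h=\sum_{x_2}\mathbb I_{\{x_2\}}h(\cdot,x_2)$ and $-h=\sum_{x_1}\mathbb I_{\{x_1\}}(-h(x_1,\cdot))$ belong to $\mathcal D_1\otimes\mathcal D_2$. So does their sum $0$, contradicting Theorem 3.
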